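# Learning Long-Term Memory with Overparameterized Recurrent Neural Nets Can Require Exponentially Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized Recurrent Neural Network (RNN) can fit short sequences in many ways, only some of which extrapolate to longer ones. Cohen-Karlik et al. (2023) proved that a linear RNN trained to zero loss from an exactly balanced initialization recovers a low-dimensional balanced teacher, however long its memory. They argued that balancedness captures near-zero initialization. We show that this last step can require an exponentially small initialization scale. Let the teacher be a moving average with memory $N$, which is one-dimensional, stable and balanced. For every fixed training length, every width $d\ge N^4$, and every Gaussian initialization scale between $e^{-cN}$ and $d^{-2}$, gradient flow converges with high probability to a zero-loss student with short-term memory. The student loses its balancedness and does not extrapolate at any time during training. The same bias toward short-term memory holds for every teacher of small gain whose impulse response has no zeros in the training window, with symmetric or unconstrained transition matrices. The exponential threshold is optimal up to the constant in the exponent.

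## 1 Introduction

Overparameterized neural networks can fit their training data in many ways, so what they learn depends on the implicit bias of Gradient Descent (GD). For RNNs this bias decides whether a model trained on short sequences *extrapolates* to long ones.

Two explanations have been offered for linear RNNs. The first is a bias toward short-term memory (Emami et al., 2021; Cohen-Karlik et al., 2022). The second is a bias toward low-dimensional state spaces, which can carry long-term memory (Cohen-Karlik et al., 2023). The second explanation rests on *balancedness*, meaning equality of the input and output weights. Exact balancedness is conserved in training, and it forces extrapolation at zero loss once the training length exceeds twice the teacher's dimension. Near-zero random initialization becomes approximately balanced early in training. This suggests that the guarantee should extend to the small initializations used in practice.

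In this paper we prove a limit on any such extension. The relevant quantity is the teacher's *gain* $\eta$, the size of the first entries of its impulse response. Small gain is natural for long memory, since an average over $N$ steps has gain $1/N$. We show that a wide student learns short-term memory unless its initialization scale is below $e^{-c/\eta}$. Convergence to zero loss is part of the conclusion. The lower bound holds in the exact setting of Cohen-Karlik et al. (2023), already for a one-dimensional teacher.

The intuition is as follows. The student first learns a single mode, whose eigenvalue needs time of order $\eta^{-2}$ to reach the teacher's. During this journey the student overshoots the first entry of the impulse response. The overshoot amplifies the imbalance in unused directions at a rate of order $\eta$, for a total factor of $e^{\Theta(1/\eta)}$. New modes then appear and fit the training window while all eigenvalues are still near zero.

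The proof does not follow these modes one at a time. It shows that a trajectory which fails to fit quickly must remain near an unstable configuration for a long time, and that this is exponentially unlikely in the width.

## 2 Related Work

Emami et al. (2021) derived a bias toward short-term memory in the infinite-width kernel regime, and Cohen-Karlik et al. (2022) treated memoryless teachers. Our students have finite width and may start exponentially close to the origin, far from the kernel regime. Our results are consistent with the theorems of Cohen-Karlik et al. (2023). Their extrapolation theorems assume exact balancedness, and their result on near-zero initialization concerns one early time.

Other failures of extrapolation are known. Slutzky et al. (2025) prove that specially chosen training sequences can cause failure in a diagonal model with frozen input and output weights. Kamber and Parhi (2026) show empirically that large learning rates impair extrapolation. Our failure occurs under gradient flow on the population loss, with all weights trained.

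Low-dimensional descriptions of linear RNN training have been developed by Bordelon et al. (2025), Ger and Barak (2026), and Qian and Pehlevan (2026). In particular, Bordelon et al. reduce the learning of a leaky integrator from small initialization to a single balanced mode. We use that reduction in Theorem 5(ii). Our results determine how small the initialization must be for it to be valid at a fixed training length.

For feed-forward models, Woodworth et al. (2020) showed that approximating the $\ell_1$ bias can require exponentially small initialization. Sequential activation of modes was studied by Li et al. (2021), Jacot et al. (2021), and Pesme and Flammarion (2023).

Several ideas in our proof have precedents. Fast linear weights that equilibrate around slow nonlinear ones appear in variable projection (Golub and Pereyra, 1973) and two-timescale training (Marion and Berthier, 2023). The exponential precision needed to follow a repelling slow path is familiar from canards (Benoît et al., 1981). Bounding the thickness of a trapped set by comparing two trajectories is an idea of Jin et al. (2017), who inject noise near each saddle. Without noise, escape can take exponential time (Du et al., 2017). We replace the noise by a union bound over histories of the residual.

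## 3 Linear Recurrent Neural Networks

A single-input single-output linear RNN of width $d$ has parameters $\Theta=(A,B,C)\in\mathbb R^{d\times d}\times\mathbb R^{d\times1}\times\mathbb R^{1\times d}$. It convolves its input with the *impulse response* $h_j=CA^jB$, $j\ge0$. It is *balanced* if $B=C^\top$.

Let $\hat h$ be the teacher's impulse response. For whitened inputs of length $k$, the population loss and its Gradient Flow (GF) are
$$\mathcal L(\Theta)=\sum_{j<k}(h_j-\hat h_j)^2,\qquad \frac{d\Theta}{dt}=-\nabla\mathcal L(\Theta).$$
The student *$\delta$-extrapolates with horizon $J$* if $|h_j-\hat h_j|\le\delta$ for all $j<J$.

We treat three parameterizations of $A$:

- **(U)** symmetric, with the upper triangular entries as coordinates, as in Cohen-Karlik et al. (2023);
- **(S)** symmetric, with coordinates orthonormal for the Frobenius inner product;
- **(G)** unconstrained, with all entries as coordinates.

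*Initialization of scale $\epsilon$* draws all coordinates of $\Theta$ independently from $\mathcal N(0,\epsilon^2)$. We write $|\cdot|$ for the Euclidean norm of coordinates and $\|\cdot\|$ for the spectral norm. Thus $|A|\le\|A\|_F\le\sqrt2|A|$.

Throughout, $k\ge2$ and $\kappa\in(0,1]$ are fixed.

**Definition.** A teacher has **gain** $\eta$ if $\hat h_j=\eta m_j$ with $\kappa\le|m_j|\le1$ for all $j<k$.

Our main example is the *moving average with memory $N$*, given by $\hat A=1-1/N$ and $\hat B=\hat C=N^{-1/2}$. For $N\ge2k$ it has gain $1/N$ with $\kappa=1/2$.

Gain can also be read as a ratio of learning rates. Dividing $B$ and $C$ by $\sqrt\eta$ gives a teacher of gain one, with $A$ trained at $\eta$ times the rate of $B$ and $C$.

## 4 Theoretical Analysis

Section 4.1 proves that near-zero initialization leads to short-term memory. Section 4.2 draws the consequences for extrapolation, and Section 4.3 shows that the threshold is sharp.

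We use the normalized quantities
$$y_j=h_j/\eta,\qquad r=(y_j-m_j)_{j<k},\qquad R(x)=\sum_{j<k}r_jx^j,\qquad \Lambda=\tfrac12|r|^2 .$$
A prime on a parameter denotes differentiation in $\tau=2\eta^2t$. Then $\Theta'=-\nabla\Lambda$, that is,
$$B'=-\frac{R(A)^\top C^\top}{\eta},\quad C'^\top=-\frac{R(A)B}{\eta},\quad A'=\mathcal M(T),\quad T=-\frac1\eta\sum_{a+b\le k-2}r_{a+b+1}A^aBCA^b. \tag{1}$$
Here $\mathcal M(T)$ is the gradient of $X\mapsto\operatorname{tr}(TX)$. It equals $2\operatorname{sym}T-\operatorname{diag}T$ in (U), $\operatorname{sym}T=(T+T^\top)/2$ in (S), and $T^\top$ in (G).

### 4.1 Near-Zero Initialization Leads to Short-Term Memory

**Theorem 1.** *For every $\rho>0$ there is $c=c(k,\kappa,\rho)>0$ with the following property. Consider any of the three parameterizations, any teacher of gain $\eta$, and initialization of scale $\epsilon$, where*
$$\eta\le c,\qquad d\ge\eta^{-4},\qquad e^{-c/\eta}\le\epsilon\le d^{-2}. \tag{2}$$
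*Then, with probability at least $1-e^{-d}$:*

1. *GF converges to a point of zero loss, and $\mathcal L\le\eta^2e^{-\eta^2t}$ for $t\ge\eta^{-2}$.*
2. *$|\Theta|\le\rho$ at all times. In particular, $|h_j|\le\frac12\rho^2(\sqrt2\rho)^j$ for all $j$.*

The proof uses two lemmas about the following event.

**Definition.** Let $0<\tau_0\le1/(8k)$, $\tau_1=\tau_0^{k+2}$ and $\delta>0$. A trajectory **$(\tau_0,\delta)$-stalls** if the following hold on $[\tau_1,\tau_0]$:

- $|B|+|C|\le\delta$;
- $|r(\tau)-r(\sigma)|\le\delta$ whenever $|\tau-\sigma|\le\eta$;
- at least $d-k$ singular values of $R(A)$ are at least $\tau^k$, and all others are at most $\delta$.

**Lemma 2.** *Consider a sequence of trajectories, of arbitrary widths, with gains $\eta_n\to0$ and $|\Theta_n(0)|\le3\eta_n^4$. After passing to a subsequence, one of the following holds.*

*(a) For every $\rho>0$, both conclusions of Theorem 1 hold for all large $n$.*

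*(b) For every sufficiently small $\tau_0$ and every $\delta>0$, infinitely many of the trajectories $(\tau_0,\delta)$-stall.*

*Proof sketch (complete proof in Appendix A.2).* If (a) fails, the loss reaches a plateau on which the first $\nu<k$ entries are fitted. An energy identity shows that $A$ leaves the origin along a straight line. This forces $\nu$ eigenvalues to separate from the rest. The polynomial $R$ vanishes at these eigenvalues and is bounded away from zero at the others. ∎

**Lemma 3.** *For every sufficiently small $\tau_0$ there are $\delta(\tau_0),c(\tau_0)>0$ with the following property. Under (2) with $c=c(\tau_0)$, the probability that $|\Theta(0)|\le3d\epsilon$ and the trajectory $(\tau_0,\delta(\tau_0))$-stalls is at most $e^{-2d}$.*

*Proof sketch (complete proof in Appendix A.3).* Up to exponential precision, the number of histories $r(\cdot)$ is bounded independently of $d$. Stalling trajectories with the same history repel each other in $d-k$ directions. Their initial points therefore form a set that is exponentially thin in that many directions. ∎

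*Proof of Theorem 1.* Suppose the theorem fails for some $\rho$. Then there are instances satisfying (2) with $c=1/n$ whose failure probabilities exceed $e^{-d_n}$.

Choose $p_0$ large, and let $p_n\le d_n$ tend to infinity slowly enough that Lemma 3 applies to instance $n$ with each $\tau_0=1/p$, $p_0\le p\le p_n$. Gaussian concentration gives $\Pr(|\Theta(0)|>3d\epsilon)\le e^{-d^2/2}$. For large $d$ we have $de^{-2d}+e^{-d^2/2}<e^{-d}$.

Hence for large $n$ there is a failing trajectory with $|\Theta_n(0)|\le3\eta_n^4$ that does not $(1/p,\delta(1/p))$-stall for any of these $p$. This sequence violates both alternatives of Lemma 2. ∎

### 4.2 Short-Term Memory Rules Out Extrapolation and Balancedness

For $k\ge3$, the moving average meets every assumption that Cohen-Karlik et al. (2023) place on the teacher.

**Corollary 4.** *Let $\rho\le1/4$, and let the teacher be the moving average with sufficiently large memory $N$. On the event of Theorem 1:*

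1. *At every training time, the student's output on the all-ones input is at most $\rho^2$ in absolute value, while the teacher's tends to $1$. The student never $\frac1{2N}$-extrapolates with horizon $\lceil\log_2N\rceil+1$.*
2. *The limiting impulse response has no realization of dimension less than $k$.*
3. *The limit satisfies $|B-C^\top|\ge(1-3\rho)\,|B+C^\top|$.*

*Proof.* Theorem 1 gives $|h_j|\le\rho^22^{-j-1}$, so $\sum_j|h_j|\le\rho^2$, whereas $\sum_j\hat h_j=1$. At $j=\lceil\log_2N\rceil$ we have $|h_j|\le1/(32N)$ and $\hat h_j\ge0.9/N$. This proves the first claim.

In the limit, $h-\hat h$ is nonzero and its first $k$ entries vanish. By Cayley–Hamilton, its realizations have dimension at least $k+1$. The second claim follows because the teacher has dimension one.

For the third, put $u=(B+C^\top)/2$ and $v=(B-C^\top)/2$. Then $|u|^2-|v|^2=h_0=1/N$ and $1/(2N)\le h_1\le\sqrt2\rho(|u|^2+|v|^2)$. So $|u|^2-|v|^2\le3\rho(|u|^2+|v|^2)$, which gives $|v|\ge(1-3\rho)|u|$. ∎

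Cohen-Karlik et al. (2023, Section 4.3) show that the ratio $|B-C^\top|/|B+C^\top|$ is close to zero early in training. By the third claim, it ends close to one.

### 4.3 The Exponential Threshold Is Sharp

**Theorem 5.** *There is $c=c(k,\kappa)>0$ with the following property. If $\eta\le c$, $d\ge1/c$ and $\epsilon\le\min\{d^{-10},e^{-1/(c\eta)}\}$, then with probability at least $1-e^{-d}$:*

*(i) In (U) and (S), for any teacher of gain $\eta$ with $\hat h_0>0$, GF leaves the ball $|\Theta|\le c$.*

*(ii) In (S) and (G), for $\hat h_j=\eta b^j$ with $b\in[1/2,1]$, GF at some time comes within $\epsilon^{1/4}$ of $(b\zeta\zeta^\top,\sqrt\eta\,\zeta,\sqrt\eta\,\zeta^\top)$ for a unit vector $\zeta$. At that time the student $O(\epsilon^{1/8})$-extrapolates with horizon $\lfloor\epsilon^{-1/8}\rfloor$.*

*Proof sketch (complete proof in Appendix A.4).* The imbalance is amplified by at most $e^{O(1/\eta)}$ while the first eigenvalue travels, so at this scale it remains negligible. ∎

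## 5 Conclusion

For wide linear RNNs and teachers of small gain $\eta$, gradient flow learns short-term memory unless $\log(1/\epsilon)$ is at least of order $1/\eta$. For a moving average, $\log(1/\epsilon)$ must therefore grow linearly with the memory to be learned. No guarantee for near-zero initialization can cover all stable balanced teachers with a scale that is polynomial in the teacher's parameters and the width.

The results have three limitations. The constant in Theorem 1 comes from compactness, and we do not track its dependence on $k$. The width condition is used in the union bound, and we do not know whether $d>k$ suffices. Finally, recovery below the threshold is proved at a suitable stopping time and only for (S) and (G). For (U) we prove only that the conclusion of Theorem 1 stops holding there.

## A Deferred Proofs

No constant below depends on $d$ or $\eta$. If $|\Theta(0)|\le3\eta^4$ and $\eta$ is small, then $\Lambda'=-|\Theta'|^2$ gives
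$$|r|\le2\sqrt k,\qquad\int_0^\infty|\Theta'|^2\,d\tau\le2k,\qquad|\Theta(\tau)-\Theta(\sigma)|\le\sqrt{2k|\tau-\sigma|}. \tag{3}$$
In particular, $|\Theta|\le1$ on $[0,1/(8k)]$.

### A.1 Auxiliary Lemmas

**Lemma 6.** *In the setting of Lemma 2, $|B_n|+|C_n|\to0$ uniformly on $[0,1/(8k)]$.*

*Proof.* The gradient inequality of Łojasiewicz (1963) states that near any point $x_0$, a real analytic function $\Phi$ satisfies $|\Phi-\Phi(x_0)|^\theta\le K|\nabla\Phi|$ for some $K$ and $\theta<1$.

Apply it to $\Phi(\Theta,r)=\sum_{j<k}r_jh_j(\Theta)$, with $r$ an independent variable. Since $\Phi$ is linear in $r$, it vanishes at its critical points. By compactness, there are $K$ and $\beta\in(0,1]$ such that
$$|\Phi|\le K|\nabla\Phi|^{1+\beta}\qquad\text{for }|\Theta|\le2,\ |r|\le2\sqrt k .$$

On $|\Theta|\le1$ the constants can be taken independent of $d$. Indeed, compressing $A$ to the span of $A^jB$ and $(A^\top)^jC^\top$, $j<k$, changes neither $\Phi$ nor its gradient. In (S) and (G), orthogonal invariance then reduces the claim to $d=2k$. In (U), the gradient norm is at least that in (S).

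Along GF, $\Phi=\eta\langle r,y\rangle$ and $\nabla\Phi=\eta(-\Theta',y)$. By (3), $\int_0^{1/(8k)}|\langle r,y\rangle|\,d\tau=O(\eta^\beta)$. Finally, (1) gives $(|B|^2+|C|^2)'=-4\langle r,y\rangle$. ∎

A sequence $(y_j)$ *obeys* the polynomial $\sum_i c_ix^i$ if $\sum_ic_iy_{i+j}=0$ for all $j\ge0$.

**Lemma 7.** *Let $R_n\to\bar R\ne0$ be real polynomials of degree less than $k$. Suppose that $|B_n|+|C_n|\to0$, that $\|A_n\|\to\varrho$, that $y_0,\dots,y_{k-1}$ converge, and that*
$$|R_n(A_n)B_n|+|C_nR_n(A_n)|=O(\eta_n).$$
*Let $q$ be the monic factor of $\bar R$ containing its roots in $|x|\le\varrho$. Then $R_n=q_nS_n$, where $q_n\to q$ is monic of the same degree as $q$, and*
$$|q_n(A_n)B_n|+|C_nq_n(A_n)|=O(\eta_n).$$
*Moreover, every $y_j$ converges, and the limit sequence obeys $q$.*

*Proof.* The factorization follows from continuity of roots, and $S_n\to\bar R/q$. The functions $1/S_n$ are eventually uniformly bounded on a fixed disc of radius greater than $\varrho$. Their power series show that $\|S_n(A_n)^{-1}\|$ is bounded, which proves the estimate. Hence $C_nA_n^jq_n(A_n)B_n/\eta_n\to0$ for each $j$. Induction on $j$ finishes the proof. ∎

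For monic $q$ of degree $\nu<k$, let $\mathcal V_q\subset\mathbb R^k$ consist of the initial segments of sequences obeying $q$. Its orthogonal complement consists of the coefficient vectors of multiples of $q$ of degree less than $k$. Let $y^q$ be the orthogonal projection of $m$ onto $\mathcal V_q$, extended by the recurrence. Let $r^q=(y^q_j-m_j)_{j<k}$, with polynomial $R^q$. Put
$$\lambda_\nu=\tfrac12\sum_{\nu\le j<k}m_j^2,\qquad\text{so that }\lambda_0>\dots>\lambda_k=0.$$

**Lemma 8.** *Suppose the roots of $q$ lie in $|x|\le\varrho\le2$ and have sum $\Sigma$. Put $V=m_{\nu-1}m_\nu$, with $V=0$ if $\nu=0$. Then:*

- *$y^q_j=m_j+O(\varrho)$ for $j<\nu$, and $y_j^q=O(\varrho)$ for $\nu\le j\le2k$;*
- *$R^q=qS$, where $S$ has bounded coefficients and $S(0)=-m_\nu+O(\varrho)$;*
- *both $\lambda_\nu-\frac12|r^q|^2$ and $-\sum_jj\,r^q_jy^q_j$ equal $V\Sigma+O(\varrho^2)$.*

*Proof.* The case $\nu=0$ is immediate. Otherwise $q=x^\nu-\Sigma x^{\nu-1}+O(\varrho^2)$ coefficientwise. The recurrence gives $y^q_\nu=\Sigma y^q_{\nu-1}+O(\varrho^2)$, and $y^q_j=O(\varrho^2)$ for $\nu<j\le 2k$.

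Division by $q$ gives a bounded $S$. Hence $r_j^q=O(\varrho^2)$ for $j<\nu-1$, $r^q_{\nu-1}=O(\varrho)$, and $r^q_\nu=S(0)+O(\varrho)$. All claims but the last follow. For the last, orthogonality gives
$$\sum_jj\,r^q_jy^q_j=\sum_j(j-\nu+1)r^q_jy^q_j=r^q_\nu y^q_\nu+O(\varrho^2).\qquad∎$$

**Lemma 9.** *Let $T$ be an operator of rank $\nu\ge1$ on a Euclidean space $Y=\operatorname{ran}T+\operatorname{ran}T^\top$, with eigenvalue $1$ of algebraic multiplicity $\nu$. Put $\Gamma=\operatorname{sym}T$, $M=\lambda_{\max}(\Gamma)$ and $\mu=\max\{0,-\lambda_{\min}(\Gamma)\}$. Suppose that $Z$ is symmetric, commutes with $T$, and satisfies $-\mu I\preceq2\Gamma-Z\preceq MI$. Then $\mu=0$, $\dim Y=\nu$, $Z\succeq\frac2{\nu+1}I$, and $\operatorname{tr}(TZ)=\operatorname{tr}Z$.*

*Proof.* Split $T$ and $\Gamma$ into blocks along the eigenspaces of $Z$. Each block of $T$ is nonzero, and its trace equals its rank, say $j$. The quadratic form of the corresponding block of $\Gamma$ vanishes on a subspace of codimension $j$, so that block has at most $j$ positive eigenvalues.

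Its largest eigenvalue is therefore at least $1$, strictly so if it has a negative eigenvalue. Its smallest eigenvalue is at most $1$, since its dimension is at least $j$. By hypothesis, the two differ by at most $(M+\mu)/2$.

The block containing $M$ gives $M-1\le(M+\mu)/2$. If $\mu>0$, the block containing $-\mu$ gives $1+\mu<(M+\mu)/2$. Adding these yields a contradiction. So $\Gamma\succeq0$. Then $Tx=0$ implies $\Gamma x=0$ and $T^\top x=0$, hence $x=0$. Thus $\dim Y=\nu$.

Every block of $\Gamma$ now has mean eigenvalue $1$, which gives $\operatorname{tr}(TZ)=\operatorname{tr}Z$. In the block containing $M$, all eigenvalues are at least $M/2$. Hence $j\ge M+(j-1)M/2$, and $M\le2\nu/(\nu+1)$. Finally, $2\Gamma-Z\preceq MI$ shows that each eigenvalue of $Z$ is at least $2-M$. ∎

### A.2 Lemma 2 (Fitting or Stalling)

We omit the index $n$ when possible. Pass to a subsequence with a fixed parameterization along which $m$ converges, and define $\lambda_\nu$, $V$ and $r^q$ using its limit. By Helly's theorem and (3), we may also assume that on $[0,1/(8k)]$
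$$\Lambda_n\to\bar\Lambda\ \text{ pointwise},\qquad F_n:=\tfrac12|A_n|^2\to F\ \text{ uniformly}.$$
Constants in this proof may depend on the sequence.

Call a sequence of times $\sigma_n$ in this interval, indexed by a subsequence, *regular* if $|\Theta_n'(\sigma_n)|$ is bounded and $\sigma_n$, $r_n(\sigma_n)$ and $\|A_n(\sigma_n)\|$ converge. By (3), every interval contains a regular sequence, along any subsequence.

Suppose the limiting residual of a regular sequence is nonzero. Then Lemmas 6 and 7 apply. The limit of $y$ lies in $\mathcal V_q$ and the limit of $r$ lies in $\mathcal V_q^\perp$, so
$$r_n(\sigma_n)\to r^q. \tag{4}$$
By (3) and Lemma 8, it follows that $\bar\Lambda(0+)=\lambda_\nu$ for some $\nu\le k$.

**Step 1: if $\nu=k$, then (a) holds.** There is $\delta_1>0$ such that
$$|\Theta|\le\delta_1\ \text{ and }\ |r|\le\delta_1\quad\Longrightarrow\quad|\nabla\Lambda|\ge|r|.$$
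Otherwise, apply Lemma 7 to a sequence of counterexamples with $\Theta\to0$ and $r\to0$, using the polynomials $R/|r|$. Then $q=x^j$ with $j<k$, so $y_{k-1}\to0$. This contradicts $|m_{k-1}|\ge\kappa$.

In this region, $|r|'=-|\Theta'|^2/|r|\le-|\Theta'|\le-|r|$. Fix $\sigma\in(0,1/(8k)]$ with $\sqrt{2k\sigma}\le\frac12\min\{\rho,\delta_1\}$. Since $\nu=k$, we have $|r_n(\sigma)|\to0$.

After time $\sigma$, the length of the path inside the region is at most $|r_n(\sigma)|$. So for large $n$ the trajectory never leaves the region, stays in the ball of radius $\rho$, and converges. Also $|r(\tau)|\le e^{-(\tau-1)}$ for $\tau\ge1$. This gives (a).

From now on assume $\nu<k$. We work on an initial interval so short that every regular sequence with a positive limiting time has $\deg q=\nu$.

**Step 2: an energy identity.** Put $E=\lambda_\nu-\bar\Lambda$, a nondecreasing function. By (1), $F_n'=-\sum_jj\,r_jy_j$, which is bounded. Fix $M$ and $\sigma>0$. By (4) and Lemma 8,
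$$|F_n'-(\lambda_\nu-\Lambda_n)|\le KF_n+o(1)$$
uniformly over times $\tau\ge\sigma$ with $|\Theta_n'|\le M$, since a violation would produce a regular sequence. Here $K$ does not depend on $M$ or $\sigma$. The times with $|\Theta_n'|>M$ have measure at most $2k/M^2$. Integrating and taking limits shows that $F$ is Lipschitz and $|F'-E|\le KF$ almost everywhere.

Cauchy–Schwarz gives $|A_n(\tau)-A_n(\sigma)|^2\le(\tau-\sigma)(\Lambda_n(\sigma)-\Lambda_n(\tau))$. Letting $n\to\infty$ and then $\sigma\to0$ yields $2F\le\tau E$.

Consequently $e^{K\tau}F/\tau^2$ is nondecreasing, and it has a finite limit $\alpha^2/2$ at zero. Thus $\int_0^\tau E=\alpha^2\tau^2/2+o(\tau^2)$. Since $E$ is monotone,
$$2F(\tau)=\alpha^2\tau^2+o(\tau^2),\qquad E(\tau)=\alpha^2\tau+o(\tau). \tag{5}$$

If $\nu=0$, then (4) gives $E=0$, so $A_n\to0$ uniformly. In that case put $Q=0$ and $\chi_n=\chi=1$, and go to Step 5. Otherwise $V\neq0$, and we put $Z_n(\tau)=A_n(\tau)/(V\tau)$.

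**Step 3: $\nu$ eigenvalues separate.** We prove the following claim.

> For every $\delta>0$, every sufficiently small $\tau>0$ and all large $n$, the matrix $Z_n(\tau)$ is within $\delta$ in spectral norm of a symmetric matrix with exactly $\nu$ positive eigenvalues. These are all at least $2/k$, and their sum is within $\delta$ of $\alpha^2/V^2$.

Suppose the claim fails at times $\theta_i\to0$, for infinitely many $n$ at each. Choose failing indices $n_i$ so large that $|B|+|C|\le\theta_i^2$ throughout, and that $\Lambda_n,F_n$ are within $\theta_i^3$ of their limits at times $\theta_i/i$ and $\theta_i$. In this step, $o(1)$ refers to $i\to\infty$.

By (5), the mean of $|\Theta'|^2$ over $[\theta_i/i,\theta_i]$ is $\alpha^2+o(1)$. The mean $W$ of $A'$ over this interval satisfies $W=A(\theta_i)/\theta_i+o(1)$, so $|W|^2=\alpha^2+o(1)$. Hence the mean of $|A'-W|^2+|B'|^2+|C'|^2$ is $o(1)$. There is therefore a time $\sigma\in[\theta_i/2,\theta_i]$ at which $|\Theta'|$ is bounded and
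$$Z:=Z(\sigma)=Z(\theta_i)+o(1)=\mathcal M(T/V)+o(1) \tag{6}$$
in Frobenius norm. At these times, Lemma 7 and (4) apply with $q=x^\nu$. So $y_j\to m_j$ for $j<\nu$, and $y_j\to0$ for all $j\ge\nu$. We record four properties of $T$.

*Eigenvalues.* By (1), $T=-\eta^{-1}\mathcal C\,(r_{a+b+1})_{a,b}\,\mathcal O$. Here $\mathcal C$ has columns $A^aB$, $\mathcal O$ has rows $CA^b$, indices run from $0$ to $k-2$, and $r_j=0$ for $j\ge k$. So $T$ has the same nonzero eigenvalues as the matrix with $(a,l)$ entry $-\sum_br_{a+b+1}y_{b+l}$. In the limit, a nonzero term requires $a+b+1\ge\nu>b+l$. The limit matrix is thus triangular, with $\nu$ diagonal entries equal to $V$ and the others zero. Hence $\operatorname{tr}(T/V)^j\to\nu$ for all $j\ge1$.

*Boundedness.* Since $A'$ is bounded, so is $\operatorname{sym}T$. Therefore $\|T\|_F^2=2\|\operatorname{sym}T\|_F^2-\operatorname{tr}T^2$ is bounded.

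*Rank.* Write $R[x,z]=(R(x)-R(z))/(x-z)$. The matrix $-T$ arises from $R[x,z]$ by substituting $A^aBCA^b/\eta$ for $x^az^b$. We have
$$R[x,z]=S_n(x)\,q_n[x,z]+S_n[x,z]\,q_n(z).$$
The first term has degree less than $\nu$ in $z$, so it gives a matrix of rank at most $\nu$. The second gives $O(|B|)=o(1)$ by Lemma 7.

*Commutation.* We have $TA-AT=(R(A)BC-BCR(A))/\eta=O(\theta_i^2)$. Hence $TZ-ZT=o(1)$.

Since $T$ has rank at most $k$, along a subsequence $T/V=J\bar TJ^\top+o(1)$. Here $\bar T$ is a fixed operator on a finite-dimensional space $Y=\operatorname{ran}\bar T+\operatorname{ran}\bar T^\top$, and the maps $J:Y\to\mathbb R^d$ are isometries. By the properties above, $\bar T$ has rank $\nu$ and eigenvalue $1$ with multiplicity $\nu$.

In (G), commutation and (6) show that $\bar T$ is normal. So $\bar T=I_Y$, $Z=JJ^\top+o(1)$ and $\alpha^2/V^2=\nu$. This contradicts the choice of $n_i$.

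In (U) and (S), $Z$ is symmetric, so it asymptotically commutes with both $T$ and $T^\top$. It follows that $(I-JJ^\top)ZJ\to0$, and that along a subsequence $J^\top ZJ$ tends to an operator $\bar Z$ commuting with $\bar T$. By (6),
$$Z=2\operatorname{sym}(T/V)-D+o(1),$$
where $D=\operatorname{diag}(T/V)$ in (U) and $D=\operatorname{sym}(T/V)$ in (S). In both cases the spectrum of $D$ lies between the extreme eigenvalues of $\operatorname{sym}(T/V)$.

Lemma 9 therefore applies to $\bar T$ and $\bar Z$. It gives $\dim Y=\nu$, $\bar Z\succeq(2/k)I$ and $D\succeq-o(1)I$. The compression of $Z$ to $(JY)^\perp$ agrees with that of $-D$ up to $o(1)$, so its eigenvalues are at most $o(1)$. Finally,
$$\alpha^2/V^2=\lim|Z|^2=\lim\operatorname{tr}(TZ)/V=\operatorname{tr}\bar Z .$$
This again contradicts the choice of $n_i$, and proves the claim.

**Step 4: the separated eigenvalues are the roots of $q$.** Fix $\delta$ small in terms of $k$, and then let $\tau_0$ be sufficiently small. Put $\tau_1=\tau_0^{k+2}$ and $\mathcal I=[\tau_1/2,2\tau_0]$. By equicontinuity, the claim holds simultaneously on $\mathcal I$ for large $n$. By (5), the symmetric approximants have norm at most a constant $K_1$ independent of $\tau_0$.

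Let $\Omega_+$ and $\Omega_-$ be the closed complex $2\delta$-neighborhoods of $[2/k,K_1]$ and $[-K_1,0]$. They contain the spectrum of $Z_n$, and its resolvent has norm at most $1/\delta$ on their boundaries. Let $Q$ be the spectral projection for $\Omega_+$. It has rank $\nu$ and bounded norm.

Let $\chi_n$ be the characteristic polynomial of $A_n$ on $\operatorname{ran}Q$. The contour formula for $Q$ shows that the traces $\operatorname{tr}(A^jQ)$ are equicontinuous in $\tau$, and hence so is $\chi_n$. Along a subsequence, $\chi_n\to\chi$ uniformly on $\mathcal I$.

Along the segment from the approximant to $Z_n$, the eigenvalues in $\Omega_+$ stay in a union of $\nu$ discs of radius $\delta$. Each moves by at most $2\nu\delta$. So the roots of $\chi$, divided by $V\tau$, sum to $\alpha^2/V^2+O(k^2\delta)$.

Take a regular sequence in $\mathcal I$ with limit $\tau$, and let $q$ be its polynomial. Factor $q=q_-p$, where $q_-$ contains the roots in $V\tau\Omega_-$, and factor $q_n=q_{-,n}p_n$ correspondingly. The resolvent bound shows that $p_n(A)$ has a bounded inverse on $\ker Q$. Since $\chi_n(A)Q=0$, Lemma 7 gives
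$$|\chi_n(A)q_{-,n}(A)B|=O(\eta).$$
So the limit sequence $y^q$ obeys $\chi q_-$.

By Lemma 8, the matrix $(y^q_{i+j})_{i,j<\nu}$ has determinant $\pm m_{\nu-1}^\nu+O(\tau)\ne0$. So $y^q$ obeys no nonzero polynomial of degree less than $\nu$. Thus $q$ divides $\chi q_-$, which means that $p$ divides $\chi$.

If $q_-\ne1$, then $q$ arises from $\chi$ by moving at least one root from $V\tau\Omega_+$ to $V\tau\Omega_-$. The sum $\Sigma$ of its roots then satisfies
$$\Sigma/(V\tau)\le\alpha^2/V^2-2/k+O(k^2\delta).$$
But Lemma 8 and (5) give $\Sigma/(V\tau)=\alpha^2/V^2+o(1)$ as $\tau\to0$. For small $\delta$ and $\tau_0$ this is impossible. Hence $q=\chi(\tau)$.

**Step 5: the residual converges uniformly.** Along every regular sequence in $\mathcal I$, the loss tends to the value of the continuous function $\frac12|r^\chi|^2$ at the limiting time. Each $\Lambda_n$ is monotone, so $\Lambda_n\to\frac12|r^\chi|^2$ uniformly on compact subsets of the interior of $\mathcal I$.

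The Hessian of $\Lambda$ is a positive semidefinite matrix plus $\eta^{-1}\sum_jr_j\nabla^2h_j$. Hence $(|\Theta'|^2)'\le O(1/\eta)|\Theta'|^2$, and
$$|\Theta'(\tau)|^2\le O(1/\eta)\int_{\tau-\eta}^\tau|\Theta'|^2=o(1/\eta)$$
uniformly on $[\tau_1,\tau_0]$. By (1),
$$|R(A)B|+|CR(A)|=o(\sqrt\eta). \tag{7}$$

Lemma 8 gives $|R^\chi|\ge\tau^\nu/O(1)$ on $V\tau\Omega_-$. By the resolvent bound, there is $\delta_2>0$ such that for large $n$
$$|r-r^\chi|\le\delta_2\quad\Longrightarrow\quad\|(R(A)|_{\ker Q})^{-1}\|\le K_2\tau^{-\nu}, \tag{8}$$
where $K_2$ does not depend on $\tau_0$. For $\nu=0$, this holds because $A_n\to0$.

At any time with $|r-r^\chi|\le\delta_2$, (7) and (8) show that $(I-Q)B$ and $C(I-Q)$ are $o(\sqrt\eta)$. Hence $y_j=CA^jQB/\eta+o(1)$. The main term obeys $\chi_n$, so $y$ is within $o(1)$ of $\mathcal V_\chi$. Pythagoras' theorem gives
$$|r-r^\chi|^2=2\Lambda_n-|r^\chi|^2+o(1)=o(1),$$
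uniformly over such times. Such a time exists in $[\tau_1,\tau_0]$ for all large $n$, by (4). By continuity, $r_n\to r^\chi$ uniformly on the whole interval.

This gives the second stalling condition, and Lemma 6 gives the first. Since $\chi$ divides $R^\chi$, we have $\|R(A)Q\|\to0$. So $\nu$ singular values of $R(A)$ tend to zero uniformly. By (8), the other $d-\nu$ are at least $\tau^\nu/K_2$, which exceeds $\tau^k$ when $\tau_0$ is small. This proves (b). ∎

### A.3 Lemma 3 (Stalling Is Unlikely)

Use the time $s=\tau/\eta$, and put $s_i=\tau_i/\eta$ for $i=0,1$. Then
$$\frac{d\Theta}{ds}=f(\Theta,r):=-\sum_jr_j\nabla h_j(\Theta).$$
Let $K=K(k)\ge1$ bound $f$ and its first two derivatives for $|\Theta|\le1$ and $|r|\le2\sqrt k$. Put
$$\gamma=\tfrac14\int_{\tau_1}^{\tau_0}\tau^k\,d\tau,\qquad\omega=e^{-1/\eta},\qquad\vartheta=e^{-5Ks_1}.$$
For small $\tau_0$ we have $24K\tau_1\le\gamma\le1/2$, and hence $\sqrt\omega\le e^{-\gamma/\eta}\le\vartheta$. We choose $\delta$ small in terms of $\tau_0$, and then $c$ small. Only stalling trajectories with $|\Theta(0)|\le3d\epsilon$ are considered.

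**Step 1: there are few residual histories.** The field $-\nabla\mathcal L$ is polynomial. On the complex ball of radius $2$, it is bounded and Lipschitz with constants depending only on $k$. So around each time $t\le\tau_0/(2\eta^2)$, the trajectory extends holomorphically to a disc of fixed radius, on which $|r|=O(1/\eta)$.

Cover this time interval by $O(\eta^{-2})$ discs of half that radius. On each disc, Cauchy's estimates show that $r$ is determined to accuracy $\omega/2$ by $O(1/\eta)$ Taylor coefficients, each rounded to $O(1/\eta)$ bits. The trajectories thus fall into $\exp(O(\eta^{-4}))$ measurable *classes*. Within a class, residuals differ by at most $\omega$ on $[0,s_0]$.

**Step 2: trajectories in one class repel.** Let $\Theta$ and $\Theta+\Delta$ belong to one class. On $[s_1,s_0]$, interpolate the residual of $\Theta$ linearly on a grid that includes the endpoints and has spacings in $[1/2,1]$. Let $\tilde R$ be the resulting polynomial. Define a symmetric operator on parameter space by
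$$H(\Delta_A,\Delta_B,\Delta_C)=\big(0,\ -\tilde R(A)^\top\Delta_C^\top,\ -(\tilde R(A)\Delta_B)^\top\big).$$
The first two stalling conditions give
$$\|H\|=O(1),\qquad\|dH/ds\|=O(\delta),\qquad d\Delta/ds=H\Delta+O(\delta|\Delta|+\omega).$$

The eigenvalues of $H$ are zero and plus or minus the singular values of $\tilde R(A)$. Put $g=(\eta s)^k\ge\tau_1^k$. By the third stalling condition, $H$ has at least $d-k$ eigenvalues above $3g/4$ and none in $[g/4,3g/4]$.

Let $\varphi=\langle\Delta,H\Delta\rangle/|\Delta|^2$. While $|\Delta|\ge\omega/\delta$,
$$\frac{d\varphi}{ds}\ge\frac{2|(H-\varphi)\Delta|^2}{|\Delta|^2}-O(\delta),\qquad\frac{d\log|\Delta|}{ds}\ge\varphi-O(\delta).$$
At $\varphi=g/2$ the first bound is at least $g^2/8-O(\delta)$, which exceeds $dg/ds=O(\eta)$. So the conditions $\varphi\ge g/2$ and $|\Delta|\ge\omega/\delta$ persist, and $\log|\Delta|$ grows at rate at least $g/4$. Since $|\Delta(s_0)|\le2$ and $\omega/\delta\le2e^{-\gamma/\eta}$,
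$$\varphi(s_1)\ge g(s_1)/2\quad\Longrightarrow\quad|\Delta(s_1)|\le2e^{-\gamma/\eta}. \tag{9}$$

**Step 3: each class is thin.** Write $\Theta(0)=\epsilon(\sqrt{1-\vartheta^2}\,G_1+\vartheta G_2)$ with independent standard Gaussian vectors $G_1,G_2$. Condition on $G_1$, and discard the event $|G_2|>3d$, which has probability at most $e^{-d^2/2}$. The remaining initial points are within $\vartheta$ of each other.

Fix a class and one remaining member $\Theta^\circ$ of it, with residual $r^\circ$ and operator $H^\circ$. Let $\Psi$ be the solution operator from time $0$ to $s_1$ of $d\xi/ds=\partial_\Theta f(\Theta^\circ,r^\circ)\xi$. Then $\|\Psi^{\pm1}\|\le e^{Ks_1}$. Let $\mathcal E$ be the preimage under $\Psi$ of the span of the top $d-k$ eigenvectors of $H^\circ(s_1)$.

For any two remaining members, Grönwall's inequality gives $|\Delta(s)|\le(|\Delta(0)|+\omega)e^{Ks}$. In particular, both are within $2\vartheta e^{Ks}$ of $\Theta^\circ$. Therefore
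$$d\Delta/ds=\partial_\Theta f(\Theta^\circ,r^\circ)\Delta+O(\vartheta e^{Ks}|\Delta|+\omega).$$
If $|\Delta(0)|\ge\sqrt\omega$, variation of constants gives
$$|\Delta(s_1)-\Psi\Delta(0)|=O(\vartheta e^{2Ks_1})|\Delta(0)|=O(e^{-2Ks_1})|\Psi\Delta(0)|.$$
Also $\|H(s_1)-H^\circ(s_1)\|=O(e^{-4Ks_1})$. If in addition $\Delta(0)\in\mathcal E$, the hypothesis of (9) holds for small $\eta$. Whether or not $|\Delta(0)|\ge\sqrt\omega$, we conclude that
$$\Delta(0)\in\mathcal E\quad\Longrightarrow\quad|\Delta(0)|\le4e^{Ks_1-\gamma/\eta}.$$

So on each translate of $\mathcal E$, the values of $G_2$ belonging to the class have diameter at most
$$\frac{4e^{Ks_1-\gamma/\eta}}{\epsilon\vartheta}\le4e^{(c-3\gamma/4)/\eta}\le e^{-\gamma/(2\eta)}.$$
Such a set lies in a cube of that side length, and the standard Gaussian density is at most one. By Fubini's theorem, the class has conditional probability at most $e^{-\gamma(d-k)/(2\eta)}$. Summing over classes, the total probability is at most
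$$e^{-d^2/2}+\exp\Big(O(\eta^{-4})-\frac{\gamma(d-k)}{2\eta}\Big)\le e^{-2d},$$
because $d\ge\eta^{-4}$ and $\eta$ is small. ∎

### A.4 Theorem 5 (Sharpness)

We again use $s=\tau/\eta$, $u=(B+C^\top)/2$ and $v=(B-C^\top)/2$. With probability at least $1-e^{-d}$, we have $|\Theta(0)|\le\xi:=3\epsilon^{0.9}$ and $|u(0)|\ge\epsilon$. Assume both.

**Part (i).** For symmetric $A$,
$$du/ds=-R(A)u,\qquad dv/ds=R(A)v,\qquad h_j=u^\top A^ju-v^\top A^jv.$$
Suppose $|\Theta|\le\rho_0$ forever, for a small $\rho_0=\rho_0(k,\kappa)$. Then $R(A)=r_0I+O(\rho_0)$.

While $|u|^2\le\kappa\eta/2$ we have $r_0\le-\kappa/2$, so $u$ grows exponentially and $v$ shrinks. When $|u|^2$ reaches $\kappa\eta/2$, the loss satisfies $\Lambda\le\lambda_0-\kappa^2/4$. From then on $\langle y,m\rangle\ge\kappa^2/4$.

Fix $M$. During the next $M$ units of $\tau$, we have $|v|\le\xi e^{O(M/\eta)}\le\eta$ if $c$ is small. Hence $|u|^2/\eta=y_0+O(\eta)$ is bounded, $y_j=O(\rho_0)$ for $1\le j<k$, and $y_0\ge\kappa^2/8$. By (1),
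$$T=m_1uu^\top/\eta+O(\rho_0+\sqrt\eta),$$
so $|A'|\ge\kappa^3/16$. For $M>512k/\kappa^6$ this contradicts (3).

**Part (ii).** Put $\zeta=u(0)/|u(0)|$. In (S) and (G), parameters of the form $A=a\zeta\zeta^\top$, $B=C^\top=\sqrt{\eta w}\,\zeta$ are invariant under GF. Let $\Theta^\circ$ be the trajectory of this form with $a(0)=0$ and $\eta w(0)=|u(0)|^2$. With $\phi(a)=(1,a,\dots,a^{k-1})$, its residual is $r^\circ=w\phi(a)-\phi(b)$, and
$$dw/ds=-2wR(a),\qquad da/ds=-\eta w\,\partial_xR(a).$$

*The reference trajectory converges.* We have $R(a)=|\phi(a)|^2(w-w_*(a))$, where $w_*(a)=\langle\phi(a),\phi(b)\rangle/|\phi(a)|^2$. The weight $w$ reaches a small constant $c_1$ at some time $s_2$. Until then $a=O(\eta)$, since $|da/dw|=O(\eta)$. After a further time $O(1)$, the gap $|w-w_*(a)|$ is below any prescribed small constant. It stays so while $a\in[0,2]$, because $a$ moves at speed $O(\eta)$.

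For $a>0$ and $w=w_*(a)$,
$$\partial_xR(a)=\frac{\langle\phi(a),\phi(b)\rangle}{a}\big(\psi(a^2)-\psi(ab)\big),\qquad\psi(x)=\frac{\sum_{j<k}jx^j}{\sum_{j<k}x^j}.$$
Since $\psi$ is strictly increasing, this has the sign of $a-b$. At $a=0$ we have $\partial_xR(a)=-b$. So $a$ stays in $[0,2]$.

On the resulting compact region, $(R(a),\partial_xR(a))$ vanishes only at $(w,a)=(1,b)$. Its Jacobian there is the invertible Gram matrix of $\phi$ and $\partial_a\phi$. Hence its norm, $|r^\circ|$, and the distance to $(1,b)$ are comparable, uniformly in $b$. It follows that $|r^\circ(s)|=O(e^{-c_2\eta(s-s_2)})$ for $s\ge s_2$, with $c_2=c_2(k)>0$.

*The student follows it.* For $|\Theta|\le\eta$, the vector field in the coordinates $(A,u,v)$ is $(0,u,-v)+O(|\Theta|^2)$. Up to time $\frac12\log(1/\xi)$, both trajectories are therefore within $O(\xi^2e^{2s})$ of their linearizations. At that time $|\Theta-\Theta^\circ|=O(\epsilon^{0.9})$ and $|B^\circ|\ge\epsilon^{0.55}/2$.

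The logarithmic growth rate of $|\Theta-\Theta^\circ|$ is at most the maximum of $\|\sum_jr_j\nabla^2h_j\|$ on the segment joining the two points. We bound it for as long as their distance is at most $\epsilon^{1/4}$.

Before $s_2$, this rate is at most $1.01$ if $c_1$ is small, while $|B^\circ|$ grows at rate at least $0.99$. So at time $s_2$ the distance is
$$O\big(\epsilon^{0.9-0.55\cdot1.01/0.99}\big)\le\epsilon^{1/3}.$$
After $s_2$, the rate is $O(|r^\circ|+\epsilon^{1/4}/\eta)$. Within a further time $O(\eta^{-1}\log(1/\epsilon))$, the reference trajectory comes within $\epsilon$ of its limit. Over this period the distance stays below $\epsilon^{1/3}e^{O(1/\eta)}\le\epsilon^{1/4}/2$. This proves the claimed approximation.

At that time $\|A\|\le1+\epsilon^{1/4}$, so telescoping gives $|h_j-\hat h_j|=O((j+1)\epsilon^{1/4})$ for $j\le\epsilon^{-1/4}$. The extrapolation bound follows. ∎
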